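# Recovery and locking in event-triggered control of linear singularly perturbed systems without dead-zone or clock

Claude

*Autonomous unpublished manuscript*

**Abstract.** A relative triggering rule designed for the slow model of a two-time-scale plant may lose its minimum inter-transmission time on the full plant. It is therefore usually supplemented with a dead-zone or a clock. We ask what the unmodified rule does from typical initial conditions, for disturbance-free linear plants with stable fast dynamics and thresholds smaller than one. We first show that Zeno solutions exist whenever the fast state acts on the slow one. Their initial conditions contain an open set if the slow state is scalar, and have measure zero otherwise. Second, we consider generic plants with at least two slow states, a stabilizing slow design and a small time-scale ratio. We prove that almost every solution recovers the minimum inter-transmission time of the slow model, up to a prescribed margin, after finitely many transmissions. The threshold has to be small for this result unless the fast modes are real. Third, we show that recovery can fail for another reason than the Zeno phenomenon. For every threshold and at least two slow states, we construct a stable, non-generic fast subsystem with the following effect on any slow design satisfying a controllability condition: for every small time-scale ratio $\epsilon$, an open set of solutions transmits forever at the rate $1/\epsilon$.

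*Key words:* Event-triggered control, singular perturbations, Zeno phenomenon, inter-transmission times.

## 1. Introduction

Event-triggered controllers save communication by transmitting only when the last transmitted value has become inaccurate. The standard rule [17] compares the sampling error with a fraction of the current state. For a linear plant whose whole state is measured, it guarantees exponential stability and a positive minimum inter-transmission time. In practice the design model omits fast stable dynamics, such as those of the actuators, and the rule only monitors the slow state.

Abdelrahim, Postoyan and Daafouz [1] initiated the study of this situation. They observed that the threshold vanishes with the slow state even when the fast state is not zero, so that the uniform minimum inter-transmission time is lost. They restored it with a dead-zone or an enforced waiting time. Later work on two-time-scale networked systems also designs the transmission mechanism so as to guarantee its implementability, see e.g. [11], [18]. The observation in [1] concerns the worst initial condition, and it leaves open the following question. *From almost every initial condition, does the unmodified rule eventually transmit as sparsely as is guaranteed for the slow model?*

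Two lines of work are close to this question. First, relative rules based on part of the state are known to be liable to Zeno solutions [4], and their event-separation properties are analysed in [3]. Conditions for the existence of Zeno solutions are studied in [19], [20]. We are not aware of a result showing that these solutions are negligible. Second, asymptotic inter-transmission times are investigated in [5], [15], [16], and it is argued in [5] that behaviours of measure zero should be discarded when evaluating the traffic. These three papers treat full-state loops on a single time scale.

We address the question for linear plants. There are exactly two obstructions to recovery (Theorem 1). A solution may be Zeno, or it may be *locked*, in the sense that it follows the fast modes forever.

- **The Zeno obstruction.** If the fast state acts on the slow one, Zeno solutions are negligible if and only if there are at least two slow states (Theorem 2). This needs no stability, genericity or time-scale separation, so it also applies to static output feedback.
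- **Generic recovery.** Suppose that there are at least two slow states, that the plant is generic, and that the fast modes are real or the threshold is small. For a stabilizing slow design and a small time-scale ratio, almost every solution then recovers (Theorem 3).
- **Locking on open sets.** One might expect locking to be always negligible, since it requires the slow modes to be cancelled exactly. This is false. For a suitable non-generic fast subsystem and under a controllability condition, the timing of the transmissions performs this cancellation for an open set of initial conditions (Theorem 4).

Several tools are borrowed. Studying Zeno points through a constant or homogeneous approximation is an idea found in [2], [6]. Proving that an unstable behaviour is negligible, by combining a centre-stable set with the preservation of null sets under preimages, follows the analysis of gradient descent in [10], [14]. The large sensitivity of nearly tangential crossings is well known for impact oscillators [12].

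Section 2 collects preliminaries. The problem and the assumptions are given in Sections 3 and 4, and the main results in Section 5. Section 6 treats first-order actuators. All proofs of lemmas and theorems are in the Appendix.

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, and $|x|_P=(x^TPx)^{1/2}$. A set is *null* if it has Lebesgue measure zero.

We repeatedly use the following consequence of the implicit function theorem. Let $h(s,p)$ be smooth with $h(0,p_0)<0$, and suppose that the first positive zero of $h(\cdot,p_0)$ is simple. Then the first positive zero of $h(\cdot,p)$ is simple and is a smooth function of $p$ near $p_0$. A transmission defined by such a zero is called *transversal*.

The next two lemmas are standard cone estimates.

**Lemma 1.** *Let $\mu\in\mathbb R$, $0<8\kappa<g$ and $c=8\kappa/g$. Let $a,b:[0,\infty)\to[0,\infty)$ be locally Lipschitz, with $a+b>0$ and, almost everywhere,*
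$$a'\ge-\mu a-\kappa(a+b),\qquad b'\le-(\mu+g)b+\kappa(a+b).$$
*Then either $a\le cb$ at all times, or $b\le ca$ at all sufficiently large times.*

**Lemma 2.** *Let $p$ be a fixed point of a $C^1$ map $\Psi$ on a manifold. If $D\Psi(p)$ has spectral radius larger than one, then $p$ has an open neighbourhood $U$ such that the points whose iterates all remain in $U$ form a null set.*

We also use the strong stable manifold theorem [7, Section 5], which does not require invertibility. Through a fixed point $p$ of a $C^1$ map $\Psi$ passes a local $C^1$ manifold whose orbits stay near $p$ and converge to $p$. Its tangent space at $p$ is the spectral subspace of $D\Psi(p)$ for the eigenvalues of modulus less than one.

## 3. Problem statement

Consider the plant
$$\dot x=A_{11}x+A_{12}z+B_1u,\qquad \epsilon\dot z=A_{21}x+A_{22}z+B_2u, \tag{1}$$
where $x\in\mathbb R^n$, $z\in\mathbb R^m$ and $\epsilon>0$. Let $w=(x,z)$. The input is $u=K\hat x$, where $\hat x(t)=x(t_i)$ on $[t_i,t_{i+1})$.

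Fix a symmetric positive definite matrix $P$ with largest eigenvalue one, and a threshold $\sigma\in(0,1)$. Put
$$Q=\sigma^2P,\qquad \Gamma(\hat x,x)=|x-\hat x|^2-x^TQx .$$
The transmission instants are
$$t_0=0,\qquad t_{i+1}=\inf\{t>t_i:\ \Gamma(x(t_i),x(t))=0\}. \tag{2}$$
This is the form taken by the rule of [1, Section 5.1] for a quadratic Lyapunov function and a quadratic gain.

We only consider initial conditions with $x(0)\ne0$, which excludes a null set. Each of them generates a unique solution on $[0,T)$, where $T=\sup_it_i\in(0,\infty]$. Between transmissions,
$$(1-\sigma)|x|\le|\hat x|\le(1+\sigma)|x|. \tag{3}$$
In particular, $x$ does not vanish on $[0,T)$. The solution is *Zeno* if $T<\infty$.

When $A_{22}$ is invertible, the slow model is
$$\dot x=A_0x+B_0u,\qquad A_0=A_{11}-A_{12}A_{22}^{-1}A_{21},\quad B_0=B_1-A_{12}A_{22}^{-1}B_2. \tag{4}$$
Let $\tau_0$ be the infimum of the inter-transmission times of (4), (2). It is positive [17].

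For $\tau\in(0,\tau_0)$, we say that a solution of (1), (2) *$\tau$-recovers* if $T=\infty$ and $t_{i+1}-t_i\ge\tau$ for all but finitely many $i$. We want to know whether almost every solution $\tau$-recovers when $\epsilon$ is small.

## 4. Assumptions

The first two assumptions are the linear counterparts of the stability assumptions in [1].

**Assumption 1.** *The matrix $A_{22}$ is Hurwitz.*

We denote by $-2\gamma$ the largest real part of its eigenvalues. A solution is *locked* if
$$T=\infty\quad\text{and}\quad \sup_{t\ge0}e^{\gamma t/\epsilon}|w(t)|<\infty .$$

**Assumption 2.** *There exist a symmetric positive definite $P_1$ and $\alpha>0$ such that $2x^TP_1(A_0x+B_0K\hat x)\le-\alpha|x|^2$ whenever $\Gamma(\hat x,x)\le0$.*

This holds for all small $\sigma$ if $A_0+B_0K$ is Hurwitz. The last assumption is only needed for Theorem 3.

**Assumption 3.** *The eigenvalues of $A_{22}$ are simple, and two distinct ones have the same real part only if they are conjugate. The matrix $A_{12}$ is injective on the real invariant line or plane associated with each real eigenvalue or conjugate pair.*

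For $n\ge2$, Assumption 3 holds for an open set of pairs $(A_{12},A_{22})$ whose complement is null.

## 5. Main results

We first identify the obstructions to recovery, and then study the size of each.

### 5.1 The two obstructions

Let $j(t)$ be the number of transmissions in $(0,t]$.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, and let $\tau\in(0,\tau_0)$. There exists $\epsilon^*>0$ such that the following hold for each $\epsilon\in(0,\epsilon^*)$.*

1. *There are $c_1,c_2>0$ such that all solutions satisfy $|w(t)|\le c_1e^{-c_2t}|w(0)|$ on $[0,T)$.*
2. *Every locked solution satisfies $\displaystyle\liminf_{t\to\infty}\frac{j(t)}t\ge\frac{\gamma}{\epsilon\ln(1+\sigma)}$.*
3. *Every solution which is neither Zeno nor locked $\tau$-recovers.*

Thus the long-run transmission rate of a non-Zeno solution is either at most $1/\tau$ or at least of order $1/\epsilon$.

### 5.2 Zeno solutions

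**Theorem 2.** *Consider (1), (2) with arbitrary matrices, $\epsilon>0$ and $\sigma\in(0,1)$. Let $\mathcal Z$ be the set of initial conditions, with $x(0)\neq 0$, of Zeno solutions.*

1. *$\mathcal Z$ is non-empty if and only if $A_{12}\ne0$.*
2. *If $n=1$ and $A_{12}\ne0$, then $\mathcal Z$ has non-empty interior.*
3. *If $n\ge2$, then $\mathcal Z$ is null.*

A Zeno solution must reach $x=0$, and a typical curve in dimension two or more misses a given point. This does not prove item 3, because the input steers $x$ towards zero, depends discontinuously on the initial condition, and is updated infinitely often before $T$. Theorem 4 below shows that a similar dimension count gives the wrong answer for locked solutions.

**Remark 1.** Any linear system with $n$ independent outputs can be written as (1), with $x$ as the output and $\epsilon=1$. Hence static output feedback with the rule (2) is Zeno-free from almost every initial condition as soon as $n\ge2$.

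### 5.3 Almost everywhere recovery

**Theorem 3.** *Let $n\ge2$ and suppose that Assumptions 1 and 3 hold. There exists $\sigma^*\in(0,1]$, depending only on $A_{12}$, $A_{22}$ and $P$, with the following property. If $\sigma<\sigma^*$, Assumption 2 holds and $\tau\in(0,\tau_0)$, then for every sufficiently small $\epsilon$, the solution from almost every initial condition converges exponentially to the origin and $\tau$-recovers.*

*If the eigenvalues of $A_{22}$ are real, one can take $\sigma^*=1$.*

The bound on $\epsilon$ does not depend on the initial condition. The number of transmissions before recovery does, in agreement with [1].

### 5.4 Locking on an open set

**Theorem 4.** *Let $n\ge2$, $P$ and $\sigma\in(0,1)$ be given. There exist an integer $m$, a Hurwitz matrix $F\in\mathbb R^{m\times m}$ and a matrix $J\in\mathbb R^{n\times m}$ with the following property. For any $A_0,B_0,K$, consider the plant*
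$$\dot x=A_0x+Jz+B_0u,\qquad \epsilon\dot z=Fz, \tag{5}$$
*whose slow model is (4), with the rule (2).*

1. *If $(A_0,B_0K)$ is controllable, then for every sufficiently small $\epsilon$ there is a non-empty open set of initial conditions whose solutions are locked and satisfy*
$$|t_i-i\epsilon|\le\epsilon/4\qquad\text{for all } i\ge0. \tag{6}$$
2. *If $(A_0,B_0K)$ is not controllable, then for every sufficiently small $\epsilon$ the initial conditions of locked solutions form a null set.*

The condition in item 1 holds whenever $(A_0,B_0)$ is controllable and $K$ has full row rank. In particular, it holds for every controllable single-input slow model with $K\ne0$. The same fast subsystem serves for all these designs and all small $\epsilon$.

The mechanism is as follows. On the fast time scale the input has an effect of order $\epsilon$, which seems too weak to remove a slow component. However, the instant of a nearly tangential crossing of the threshold is arbitrarily sensitive to that component. Shifting this instant shifts the next transmissions and so modifies the input. We arrange these shifts into a feedback which is deadbeat to first order.

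**Remark 2.** The eigenvalues of $F$ are equally spaced on a vertical line, as for a modal truncation of a uniformly damped wave. The plant (5) therefore violates Assumption 3. The open set depends on $\epsilon$ and may be very thin, and we do not claim that it persists under perturbations of $F$.

## 6. The case of first-order actuators

Suppose that the neglected dynamics are actuator lags:
$$\dot x=A_0x+B_0z,\qquad \epsilon\dot z=-\Lambda(z-u),$$
where $\Lambda$ is diagonal with distinct positive entries and $B_0$ has no zero column. The slow model is (4). Assumptions 1 and 3 hold and the fast modes are real, so Theorems 2 and 3 give a complete answer.

**Corollary 1.** *Consider this plant, suppose that Assumption 2 holds, and let $\tau\in(0,\tau_0)$. For every sufficiently small $\epsilon$, almost every solution $\tau$-recovers if and only if $n\ge2$.*

## 7. Conclusion

For linear plants with at least two slow states, the Zeno solutions of the unmodified slow-state rule are negligible. Under a stabilizing slow design and for small $\epsilon$, the only other obstruction to recovery is locking. It is negligible for generic plants with real fast modes or a small threshold, but occurs on open sets for suitable fast dynamics.

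We have not determined whether locking is negligible for generic oscillatory fast modes and large thresholds. Nonlinear plants also remain to be treated. Under persistent disturbances, the reasons given in [3] for regularizing the rule still apply.

## References

[1] M. Abdelrahim, R. Postoyan, J. Daafouz. Event-triggered control of nonlinear singularly perturbed systems based only on the slow dynamics. *Automatica*, 52, 2015. arXiv:1408.5737.

[2] A. D. Ames, A. Abate, S. Sastry. Sufficient conditions for the existence of Zeno behavior in a class of nonlinear hybrid systems via constant approximations. *IEEE Conf. Decision and Control*, 2007.

[3] D. P. Borgers, W. P. M. H. Heemels. Event-separation properties of event-triggered control systems. *IEEE Trans. Automat. Control*, 59, 2014.

[4] M. C. F. Donkers, W. P. M. H. Heemels. Output-based event-triggered control with guaranteed $\mathcal L_\infty$-gain and improved and decentralized event-triggering. *IEEE Trans. Automat. Control*, 57, 2012.

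[5] G. de A. Gleizer, M. Mazo Jr. Chaos and order in event-triggered control. arXiv:2201.04462.

[6] R. Goebel, A. R. Teel. Preasymptotic stability and homogeneous approximations of hybrid dynamical systems. *SIAM Review*, 52, 2010.

[7] M. W. Hirsch, C. C. Pugh, M. Shub. *Invariant Manifolds*. Springer, 1977.

[8] E. Hairer, S. P. Nørsett, G. Wanner. *Solving Ordinary Differential Equations I*. Springer, 1993.

[9] P. V. Kokotović, H. K. Khalil, J. O'Reilly. *Singular Perturbation Methods in Control: Analysis and Design*. Academic Press, 1986.

[10] J. D. Lee, M. Simchowitz, M. I. Jordan, B. Recht. Gradient descent only converges to minimizers. *Conf. Learning Theory*, 2016.

[11] Y. Lei, Y.-W. Wang, I.-C. Morărescu, R. Postoyan. Event-triggered fixed-time stabilization of two time scales linear systems. *IEEE Trans. Automat. Control*, 68, 2023.

[12] A. B. Nordmark. Non-periodic motion caused by grazing incidence in an impact oscillator. *J. Sound Vibration*, 145, 1991.

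[13] K. W. Chang. Singular perturbations of a general boundary value problem. *SIAM J. Math. Anal.*, 3, 1972.

[14] I. Panageas, G. Piliouras. Gradient descent only converges to minimizers: non-isolated critical points and invariant regions. *Innovations in Theoretical Computer Science*, 2017.

[15] R. Postoyan, R. G. Sanfelice, W. P. M. H. Heemels. Inter-event times analysis for planar linear event-triggered controlled systems. *IEEE Conf. Decision and Control*, 2019.

[16] A. Rajan, P. Tallapragada. Asymptotic behavior of inter-event times in planar systems under event-triggered control. arXiv:2201.02090.

[17] P. Tabuada. Event-triggered real-time scheduling of stabilizing control tasks. *IEEE Trans. Automat. Control*, 52, 2007.

[18] W. Wang, A. I. Maass, D. Nešić, Y. Tan, R. Postoyan, W. P. M. H. Heemels. Stabilization of singularly perturbed networked control systems over a single channel. arXiv:2502.18768.

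[19] H. Yu, F. Hao. The existence of Zeno behavior and its application to finite-time event-triggered control. *Sci. China Inf. Sci.*, 63, 2020.

[20] H. Yu, F. Hao, T. Chen. On Zeno behavior in event-triggered control of networked systems. Book chapter.

## Appendix

Symbols introduced inside a proof are local to it. The letters $c,c'$ denote positive constants which may change from line to line. In the proofs of Theorems 1 and 3 they do not depend on $\epsilon$ or on the solution.

**Proof of Lemma 1.** Where $a>0$, the ratio $r=b/a$ satisfies $r'\le-gr+\kappa(1+r)^2$. For $r\in[c,1/c]$ we have $(1+r)^2\le4r/c$, hence $r'\le-gr/2$. If the first alternative fails, then $r<1/c$ at some time. The ratio then remains below $1/c$, reaches $[0,c]$ in finite time and stays there. $\square$

**Proof of Lemma 2.** In a chart, split vectors as $(y_1,y_2)$ according to the eigenvalues of modulus $>1$ and $\le1$. Choose norms in which $D\Psi(p)$ expands $y_1$ by at least $\nu_1$ and $y_2$ by at most $\nu_2$, with $\nu_1>\nu_2>1$. On a small ball $U$ around $p$, the map $\Psi-D\Psi(p)$ has an arbitrarily small Lipschitz constant.

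Suppose that the difference of two distinct points of $U$ satisfies $|y_1|\ge|y_2|$. Then so does the difference of their images, and $|y_1|$ is multiplied by at least $(\nu_1+\nu_2)/2$. The two orbits therefore cannot both remain in $U$. The points whose orbits remain in $U$ thus lie on a Lipschitz graph over $y_2$, which is null. $\square$

We write the closed loop as
$$\dot w=\mathcal Aw+\mathcal B\hat x,\qquad x=Cw,\qquad C=[\,I\ \ 0\,]. \tag{7}$$
The *sample map* $\Phi:w(0)\mapsto w(t_1)$ is defined when $x(0)\ne0$ and $t_1<\infty$. It need not be continuous or injective, but it has the following property.

**Lemma 3.** *If $S$ is null, then $\Phi^{-1}(S)$ is null.*

**Proof.** We have $\Phi(w)=M(t_1)w$, where $M(t)=e^{\mathcal At}+\int_0^te^{\mathcal Ar}dr\,\mathcal BC$. The function $\det M$ is analytic and equals one at zero, so it has countably many zeros.

Let $t$ be such a zero and let $w_0\ne0$ belong to $\ker M(t)$. Then $Cw_0\ne0$, since otherwise $M(t)w_0=e^{\mathcal At}w_0\ne0$. The quadratic form $w\mapsto\Gamma(Cw,CM(t)w)$ equals $|Cw_0|^2>0$ at $w_0$, so its zero set is null. Hence the states with $\det M(t_1)=0$ form a null set.

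For the other states, use the adjugate matrix to define the analytic function
$$h(t,w')=\Gamma\big(C\,\mathrm{adj}(M(t))\,w',\ \det(M(t))\,Cw'\big).$$
If $w'=\Phi(w)$, then $h(t_1,w')=0$. Moreover $h(0,w')<0$ because $Cw'\ne0$. So $t_1$ is a zero of some finite order $k$, and $(t_1,w')$ belongs to $\{\partial_t^{k-1}h=0,\ \partial_t^kh\ne0\}$.

By the implicit function theorem, these sets are covered by countably many graphs $t=\vartheta_l(w')$ of smooth functions. Thus $w$ lies in the image of $S$ under one of the countably many maps $w'\mapsto M(\vartheta_l(w'))^{-1}w'$. Each is smooth on its open domain and sends null sets to null sets. $\square$

For Theorems 1 and 3 we use Chang's block diagonalization [13], [9, Chapter 2], and multiply the decoupled fast variable by $\epsilon$. For small $\epsilon>0$ this gives linear coordinates $(\xi,\zeta)$ in which, with $s=t/\epsilon$ and $'=d/ds$,
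$$\xi'=\epsilon(A_\epsilon\xi+B_\epsilon K\hat x),\qquad \zeta'=F_\epsilon\zeta+\epsilon G_\epsilon K\hat x,\qquad x=\xi+H_\epsilon\zeta. \tag{8}$$
The matrices are smooth in $\epsilon$ near zero. At $\epsilon=0$, $A_0$ and $B_0$ are those of (4), $F_0=A_{22}$ and $H_0=A_{12}A_{22}^{-1}$.

**Proof of Theorem 1.** Choose an inner-product norm $\|\cdot\|$ such that $\|e^{A_{22}s}\zeta\|\le e^{-3\gamma s/2}\|\zeta\|$ for $s\ge0$.

*Item 1.* Let $V=\xi^TP_1\xi+\|\zeta\|^2$. Substituting $\xi=x-H_\epsilon\zeta$ and using (3) and Assumption 2, we get
$$V'\le-\epsilon\alpha|x|^2-3\gamma\|\zeta\|^2+c\epsilon\big(\epsilon|x|^2+|x|\,\|\zeta\|+\|\zeta\|^2\big).$$
For small $\epsilon$ the right-hand side is at most $-c'\epsilon V$.

*Item 2.* By (3), $|x(t)|\ge(1+\sigma)^{-j(t)-1}|x(0)|$. Compare this with the definition of a locked solution.

*Item 3.* Let $T=\infty$. Lemma 1 applies to $a=|\xi|$ and $b=\|\zeta\|$, with $\mu=0$, $g=3\gamma/2$ and $\kappa=c\epsilon$. In its first alternative, $|\xi|\le c\epsilon\|\zeta\|$ and $\|\zeta\|'\le-\gamma\|\zeta\|$, so the solution is locked.

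In the second alternative, $|x-\xi|\le c\epsilon|x|$ at all large times. For large $i$, it follows from (3) and (8) that
$$\dot\xi=A_0\xi+B_0Kx(t_i)+O(\epsilon)|x(t_i)|\qquad\text{on }[t_i,t_{i+1}).$$
Let $\tilde x$ solve (4) from $x(t_i)$ with the constant input $Kx(t_i)$. Then
$$|x(t_i+t)-\tilde x(t)|\le c\epsilon|x(t_i)|\qquad\text{for }0\le t\le\min\{\tau,t_{i+1}-t_i\}.$$
Since $\tau<\tau_0$, homogeneity and compactness give $\Gamma(x(t_i),\tilde x(t))\le-c'|x(t_i)|^2$ on $[0,\tau]$. For small $\epsilon$, no transmission can therefore occur in $(t_i,t_i+\tau]$. $\square$

**Proof of Theorem 2.** Let $V_j=\{w:\ C\mathcal A^lw=0\text{ for }0\le l<j\}$, with $V_0=\mathbb R^{n+m}$.

*Step 1: the limit of a Zeno solution.* By (3), $|\dot w|\le c|w|$, so a Zeno solution has a limit $w^*$ at $T$. Passing to the limit in $\Gamma(x(t_i),x(t_{i+1}))=0$ gives $Cw^*=0$.

Suppose that $w^*$ belongs to every $V_j$. Then $Ce^{\mathcal At}w^*\equiv0$, and integrating (7) backwards gives
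$$|x(T-r)|\le c\int_0^r|x(T-r')|\,dr' .$$
By Gronwall's lemma $x\equiv0$, which is impossible. Hence $w^*\in V_k\setminus V_{k+1}$ for some $k\ge1$.

*Step 2: rescaling.* Fix $k\ge1$. Choose $W_j$ with $V_j=W_j\oplus V_{j+1}$ for $j<k$, and put $W_k=V_k$. Let $\Delta_\varrho$ be the linear map which multiplies $W_j$ by $\varrho^{k-j}$. Then $C\Delta_\varrho=\varrho^kC$.

For $\varrho>0$, the function $\bar w(r)=\Delta_\varrho^{-1}w(t+\varrho r)$ satisfies (7), with the same triggering rule and with the matrices
$$\mathcal A_\varrho=\varrho\,\Delta_\varrho^{-1}\mathcal A\Delta_\varrho,\qquad \mathcal B_\varrho=\varrho^{k+1}\Delta_\varrho^{-1}\mathcal B .$$
The block of $\mathcal A_\varrho$ from $W_j$ to $W_l$ carries the factor $\varrho^{1+l-j}$. It vanishes for $l<j-1$ because $\mathcal AV_j\subset V_{j-1}$. Both matrices are therefore polynomial in $\varrho$.

At $\varrho=0$ we have $\mathcal B_0=0$, and $\mathcal N:=\mathcal A_0$ maps $W_j$ into $W_{j-1}$ and annihilates $W_0$. Hence $\Delta_q^{-1}\mathcal N\Delta_q=\mathcal N/q$. On $V_k$ we have $C\mathcal A_\varrho^k=C\mathcal A^k$ for all $\varrho>0$, and thus $C\mathcal N^k=C\mathcal A^k$.

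On $\{x\ne0\}$ we use the smooth coordinates
$$\varrho=|x|^{1/k},\qquad \omega=\Delta_\varrho^{-1}w\in\Sigma:=\{\omega:|C\omega|=1\}.$$
In these coordinates the sample map is
$$\Psi(\varrho,\omega)=(q\varrho,\ \Delta_q^{-1}\omega^+),\qquad q=|C\omega^+|^{1/k}, \tag{9}$$
where $\omega^+$ is the state at the first transmission of the rescaled system started at $\omega$. Formula (9) also makes sense for $\varrho\le0$.

*Step 3: fixed points.* For any $w^*\in V_k\setminus V_{k+1}$, define
$$v=\frac{(-1)^k}{k!}C\mathcal A^kw^*\ne0,\qquad r_*=|v|^{-1/k},\qquad \omega^*=e^{-r_*\mathcal N}w^* .$$
For $\varrho=0$, the output from $\omega^*$ is $(r_*-r)^kv$, so $\omega^*\in\Sigma$. The first transmission is transversal and occurs when $r_*-r=q_*r_*$, where
$$q_*=(1+\sigma|v|_P/|v|)^{-1/k}<1 .$$
Thus $\Psi$ is smooth near $p=(0,\omega^*)$. Since $\Delta_{q_*}^{-1}e^{-q_*r_*\mathcal N}w^*=\omega^*$, the point $p$ is fixed.

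Now consider a Zeno solution with limit $w^*$, and let $r_i=T-t_i$. On $[-1,0]$, the function $\bar w(r)=\Delta_{r_i}^{-1}w(T+r_ir)$ satisfies $\bar w(0)=w^*$ and, by (3),
$$|\bar w'-\mathcal N\bar w|\le cr_i|\bar w| .$$
Hence $\Delta_{r_i}^{-1}w(t_i)\to e^{-\mathcal N}w^*$. The coordinates $(\varrho_i,\omega_i)$ of $w(t_i)$ then satisfy $\varrho_i/r_i\to1/r_*$ and $\omega_i\to\omega^*$. So they converge to $p$.

*Step 4: item 3.* Let $n\ge2$. Since $C$ maps $W_0$ onto $\mathbb R^n$, there is $\delta\in W_0$ such that $C\delta$ is a unit vector orthogonal to $v$. This vector $\delta$ is tangent to $\Sigma$ at $\omega^*$.

For $\varrho=0$, the output from $\omega^*+h\delta$ is $(r_*-r)^kv+hC\delta$. At the $j$th transmission its component along $C\delta$ is $h$, and its norm tends to $q_*^{kj}$ as $h\to0$. The map $\Psi^j$ normalizes this output to unit length. It follows that
$$|D\Psi(p)^j(0,\delta)|\ge q_*^{-kj}\qquad\text{for all }j .$$
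Thus $D\Psi(p)$ has spectral radius larger than one.

Apply Lemma 2 at each of these fixed points, for each $k$. By the Lindelöf property, countably many of the resulting neighbourhoods cover all the fixed points. By Step 3, the samples of each Zeno solution eventually remain in one of them. So there is a null set $S$ with $\mathcal Z\subset\bigcup_{j\ge0}\Phi^{-j}(S)$, and Lemma 3 gives item 3.

*Step 5: items 1 and 2.* If $A_{12}=0$, then $|\dot x|\le c|x|$, and the inter-transmission times have a positive lower bound.

If $A_{12}\ne0$, then $V_1\ne V_2$, and Step 3 provides a fixed point $p$ with $k=1$. By (9), the linear form $d\varrho$ is a left eigenvector of $D\Psi(p)$ for the eigenvalue $q_*\in(0,1)$. It therefore does not vanish on the stable subspace, and the strong stable manifold contains a point with $\varrho>0$. Along its orbit, $\varrho_{i+1}/\varrho_i\to q_*$ and $t_{i+1}-t_i=O(\varrho_i)$. This solution is Zeno, which proves item 1.

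Finally, let $n=1$ and choose $z^*$ with $A_{12}z^*<0$. By (3), there are $c,t_*>0$ such that every solution starting near $(0,z^*)$ satisfies $\dot x\le-c$ for $t<\min\{t_*,T\}$. If also $0<x(0)<ct_*$, then $T\le x(0)/c$, because $x$ cannot vanish on $[0,T)$. This proves item 2. $\square$

**Proof of Theorem 3.** By Theorems 1 and 2, it suffices to show that the initial conditions of locked solutions form a null set.

*Step 1: a locked solution selects one mode.* Write $\mathbb R^m=\mathcal E_1\oplus\dots\oplus\mathcal E_d$, where the $\mathcal E_k$ are the lines and planes of Assumption 3, with decay rates $0<\mu_1<\dots<\mu_d$. Give $\mathcal E_k$ a norm in which $e^{A_{22}s}$ multiplies lengths by $e^{-\mu_ks}$. Let $y_k$ be the norm of the $k$th component of $\zeta$. Put $y_0=|\xi|$ and $\mu_0=0$.

For $0\le k<d$, Lemma 1 applies to
$$a_k=\sum_{l\le k}y_l,\qquad b_k=\sum_{l>k}y_l,$$
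with $\mu=\mu_k$, $g=\mu_{k+1}-\mu_k$ and $\kappa=c\epsilon$. For $k=0$, the second alternative gives $\xi\ne0$ and $|\xi|'\ge-c\epsilon|\xi|$ at large times. This is impossible for a locked solution when $\epsilon$ is small. For $k=d$, the second alternative holds trivially, since $b_d=0$.

Let $k\ge1$ be the smallest index for which it holds. At large times $a_{k-1}\le c\epsilon b_{k-1}$ and $b_k\le c\epsilon a_k$, so $\sum_{l\ne k}y_l\le c'\epsilon y_k$. Each locked solution therefore eventually remains in one of the cones
$$\mathcal K=\{(\xi,\zeta):\ \zeta\ne0,\ \ |\xi|+\mathrm{dist}(\zeta,\mathcal E)\le c\epsilon|\zeta|\},\qquad\mathcal E\in\{\mathcal E_1,\dots,\mathcal E_d\}.$$

*Step 2: the fast sample map contracts.* Fix $\mathcal E$, set $\epsilon=0$ in (8), and write $F=A_{22}$ and $H=H_0$. Since $F\mathcal E=\mathcal E$, both $H$ and $HF$ are injective on $\mathcal E$. On $\{\xi=0\}$ the sample map is $\phi(\zeta)=e^{F\vartheta(\zeta)}\zeta$, where $\vartheta(\zeta)$ is the first positive zero of $s\mapsto\Gamma(H\zeta,He^{Fs}\zeta)$.

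We claim that this zero is simple on $\mathcal E\setminus\{0\}$ and that, for some integer $N$,
$$|D(\phi^N)(\zeta)|\le1/4\qquad\text{for all }\zeta\in\mathcal E\setminus\{0\}. \tag{10}$$
The claim is made for all $\sigma\in(0,1)$ if $\mathcal E$ is a line, and for all small $\sigma$ if it is a plane.

Suppose that $\mathcal E$ is a line. The output decays exponentially along a ray, so the zero exists and is simple. By homogeneity, the matrix
$$D\phi=e^{F\vartheta}+F\phi\,\nabla\vartheta^T$$
is the same at all points of $\mathcal E\setminus\{0\}$. It preserves $\mathcal E$, on which it coincides with the linear contraction $\phi$. On $\mathbb R^m/\mathcal E$ it induces the same map as $e^{F\vartheta}$. Its spectral radius is thus less than one, which gives (10).

Suppose that $\mathcal E$ is a plane. The function $\sigma^{-2}\Gamma(H\zeta,He^{\sigma rF}\zeta)$ extends smoothly to $\sigma=0$, where it equals $r^2|HF\zeta|^2-|H\zeta|_P^2$. Its first positive zero is therefore simple for small $\sigma$. Near $\mathcal E\setminus\{0\}$ we obtain, locally in the $C^1$ sense,
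$$\phi(\zeta)=\zeta+\sigma X(\zeta)+O(\sigma^2),\qquad X(\zeta)=\frac{|H\zeta|_P}{|HF\zeta|}\,F\zeta . \tag{11}$$
The flow of $X$ has the form $\varphi_t(\zeta)=e^{Fs(t,\zeta)}\zeta$, with $s(t,\zeta)\ge ct$ on $\mathcal E\setminus\{0\}$. For $\zeta\in\mathcal E\setminus\{0\}$, its derivative has the following two properties.

- It sends $\zeta$ to $\varphi_t(\zeta)$, by homogeneity, and $X(\zeta)$ to $X(\varphi_t(\zeta))$. The vectors $\zeta$ and $X(\zeta)$ form a uniformly well-conditioned basis of $\mathcal E$, since $F$ has no real eigenvector in $\mathcal E$.
- On $\mathbb R^m/\mathcal E$ it induces the same map as $e^{Fs(t,\zeta)}$.

Hence $D\varphi_t(\zeta)$ is block triangular, with diagonal blocks bounded by $ce^{-c't}$ uniformly on $\mathcal E\setminus\{0\}$. For integer $t$, write it as a product of $t$ uniformly bounded time-one derivatives. This bounds the off-diagonal block by $cte^{-c't}$. We can thus fix $t$ such that $|D\varphi_t|\le1/8$ on $\mathcal E\setminus\{0\}$.

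By (11), $\phi$ and its derivative form a consistent one-step scheme for $X$ and its variational equation. Such schemes converge on bounded time intervals [8]. So $D(\phi^{\lfloor t/\sigma\rfloor})\to D\varphi_t$ as $\sigma\to0$, uniformly on the unit circle of $\mathcal E$. This proves the claim and defines $\sigma^*$.

*Step 3: the orbits which remain in a cone.* Fix $\sigma<\sigma^*$, and let $\Psi$ be $\Phi^N$ in the coordinates $(\xi,\zeta)$. It is homogeneous of degree one. By transversality, it is smooth in $(\epsilon,\xi,\zeta)$ near the compact set where $\epsilon=0$, $\xi=0$ and $\zeta$ is a unit vector of $\mathcal E$. On that set,
$$D\Psi=\begin{pmatrix}I&0\\ S&D(\phi^N)\end{pmatrix},\qquad |S|\le R/4, \tag{12}$$
for some $R>0$. Euler's identity and (10) give $|\phi^N(\zeta)|\le|\zeta|/4$ on $\mathcal E$. For small $\epsilon$, the map $\Psi$ therefore at least halves $|\zeta|$ on $\mathcal K$.

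Let $\mathcal S$ be the set of points of $\mathcal K$ whose iterates under $\Psi$ all lie in $\mathcal K$. Suppose that the difference $(\delta\xi,\delta\zeta)$ of two distinct points of $\mathcal S$ satisfies $|\delta\zeta|\le R|\delta\xi|$. Scale both points so that the larger value of $|\zeta|$ is one. Then $|\delta\xi|=O(\epsilon)$, so both points lie within $O(\epsilon)$ of one point $(0,\zeta_0)$, with $\zeta_0$ a unit vector of $\mathcal E$.

By (10) and (12), for small $\epsilon$ the difference of their images satisfies
$$|\delta\xi^+|\ge\tfrac34|\delta\xi|,\qquad |\delta\zeta^+|\le\tfrac34R|\delta\xi|\le R|\delta\xi^+| .$$
By induction, the $\xi$-components differ by at least $(3/4)^j|\delta\xi|$ after $j$ iterations, where $\delta\xi\ne0$. But both components are $O(2^{-j})$, a contradiction.

Thus $\mathcal S$ lies on a Lipschitz graph over $\zeta$ and is null. By Step 1, each locked solution has a sample in one of the $d$ sets $\mathcal S$. Lemma 3 concludes the proof. $\square$

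**Proof of Theorem 4.** Write $A=A_0$ and $B=B_0K$. The fast subsystem will be chosen so that, in the time $s=t/\epsilon$,
$$x'=\epsilon(Ax+B\hat x)+e^{-\lambda s}q(s), \tag{13}$$
where $q$ is a trigonometric polynomial determined by the initial fast state. We prescribe the samples of a reference solution, and then its velocities at the transmission instants. We then realize these data with a suitable $q$.

*Step 1: the samples.* Let $y,y'$ be unit vectors with $|y-y'|<\sigma|y'|_P$. The equation $|ry-y'|=\sigma|y'|_P$ has exactly one root $r(y,y')>1$, and this root is continuous in $(y,y')$.

Since $n\ge2$, the unit sphere is connected. So there is an $\ell$-periodic sequence $(y_i)_{i\in\mathbb Z}$ of unit vectors, with $\ell\ge3$, which spans $\mathbb R^n$ and whose consecutive terms satisfy this inequality. Let $x_i$ be the positive multiple of $y_i$ determined by $|x_0|=1$ and $|x_{i-1}|/|x_i|=r(y_{i-1},y_i)$. Then, for some $\lambda>0$,
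$$\Gamma(x_{i-1},x_i)=0,\qquad x_{i+\ell}=e^{-\lambda\ell}x_i .$$
Define the $\ell$-periodic vectors
$$a_i=e^{\lambda i}(x_{i-1}-x_i),\qquad b_i=-a_i-e^{\lambda i}Qx_i .$$
The gradient of $\Gamma$ at $(x_{i-1},x_i)$ is $2e^{-\lambda i}(a_i,b_i)$. Since $Q<I$, the set $\{\Gamma(x_{i-1},\cdot)<0\}$ is an open ellipsoid containing $x_{i-1}$. The point $x_i$ is on its boundary, so $a_i$ and $b_i$ are non-zero.

We may assume that $b_i$ and $a_{i+1}$ are linearly independent for every $i$. Indeed, the line $x_i+\mathbb Rb_i$ meets $\{\Gamma(x_i,\cdot)=0\}$ in two points. For given $y_{i-1}$ and $y_i$, this excludes at most two values of $y_{i+1}$. Each of the $\ell$ conditions is thus open and dense, and all hold after a small perturbation of the $y_i$.

The vectors $a_i+b_i=-e^{\lambda i}Qx_i$ span $\mathbb R^n$. So do the $a_i$, because their span contains $x_i-x_{i+\ell}$ for every $i$.

*Step 2: linearization.* Suppose that a solution of (13) transmits at the integers, with $x(i)=x_i$ and left derivative $x'(i^-)=e^{-\lambda i}v_i$. Suppose also that $b_i^Tv_i>0$, which means that the transmissions are transversal. The right derivative at $i$ is $e^{-\lambda i}(v_i-\epsilon Ba_i)$.

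For fixed $q$, let $e^{\lambda i}\theta_i$ and $d_i$ be the first-order variations of the $i$th instant and of the $i$th sample. Let $\chi_i$ be the variation of $x$ at a fixed time, just before that instant. Just after the instant, this variation is $\chi_i+\epsilon\theta_iBa_i$. With $E=e^{\epsilon A}$ and $Y=\epsilon\int_0^1e^{\epsilon As}ds\,B$, we obtain
$$d_i=\chi_i+\theta_iv_i, \tag{14}$$
$$\chi_{i+1}=E(\chi_i+\epsilon\theta_iBa_i)+Yd_i, \tag{15}$$
$$a_{i+1}^Td_i+b_{i+1}^Td_{i+1}=0. \tag{16}$$
In particular,
$$(b_i^Tv_i)\,\theta_i=\pi_i,\qquad \pi_i:=-a_i^Td_{i-1}-b_i^T\chi_i, \tag{17}$$
and $\pi_i$ does not depend on $v_i$.

These equations define linear maps $\mathcal M_i:(\theta_{i-1},d_{i-1})\mapsto(\theta_i,d_i)$ on $\mathbb R^{n+1}$. They involve $q$ only through the velocities. We may therefore treat the $v_i$ as design variables.

*Step 3: annihilating one variation.* We prove the following claim, in which $R$ depends only on the data of Step 1.

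> Let $(A,B)$ be controllable and $\epsilon$ sufficiently small, and put $k=(n+3)\ell$. Given $j$, $v_j$ and $(\theta_j,d_j)$, there are $v_{j+1},\dots,v_{j+k}$ with $|v_i|\le R$, $b_i^Tv_i>0$ and $v_{j+k}=b_{j+k}$, such that $(\theta_{j+k},d_{j+k})=0$.

*(a) Detection.* Starting at $i=j+1$, choose $v_i=b_i$ as long as $\pi_i=0$. Then $\theta_i=0$ and $d_i=\chi_i$. If this continues through $i=j+\ell+1$, then
$$0=\pi_i=-(a_i+b_i)^T\chi_{j+1}+O(\epsilon)|\chi_{j+1}|,\qquad j+2\le i\le j+\ell+1 .$$
The $a_i+b_i$ span $\mathbb R^n$, so $\chi_{j+1}=0$ for small $\epsilon$. The variation is then already zero, and we keep choosing $v_i=b_i$.

Otherwise, relabel as $0$ the first index with $\pi_i\ne0$. The variation may be multiplied by any non-zero scalar. We can thus assume that $\pi_0>0$ and that $(\chi_0,d_{-1})$ is as small as we wish, for the fixed value of $\epsilon$.

*(b) A sequence which starts and ends at zero.* Using the independence in Step 1, choose $\ell$-periodic vectors $f_i,g_i$ with
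$$b_i^Tf_i=1,\quad a_{i+1}^Tf_i=0,\qquad b_i^Tg_i=0,\quad a_{i+1}^Tg_i=-1 .$$
Write $\det(\nu I-E^\ell)=\sum_{h=0}^nc_h\nu^{n-h}$. Then $c_0=1$ and $c_h\to(-1)^h\binom nh$ as $\epsilon\to0$. So $3/4\le|c_h|\le2^n$ for small $\epsilon$.

Put $\kappa=(n+1)\ell$ and $\delta=2^{-n-2}$. Define $r_i=c_h$ for $h\ell<i\le(h+1)\ell$, $0\le h\le n$, and $r_0=r_{\kappa+1}=0$. For $0\le i\le\kappa$, set
$$\theta_i=r_i+\delta r_{i+1},\qquad d_i=r_if_i+r_{i+1}g_i,$$
and set $\theta_{\kappa+1}=0$, $d_{\kappa+1}=0$. Then $b_i^Td_i=r_i$, and (16) holds for $0\le i\le\kappa$. Moreover $\theta_0=\delta$. For $1\le i\le\kappa$, the number $\theta_i$ has the sign of $r_i$ and modulus at least $1/2$.

Equation (15) becomes $\chi_{i+1}=E\chi_i+r_iU_i+r_{i+1}U_i'$, with the $\ell$-periodic vectors
$$U_i=\epsilon EBa_i+Yf_i,\qquad U_i'=\epsilon\delta EBa_i+Yg_i .$$
If it is started from zero at $i=0$, its solution is $O(\epsilon)$ and ends at
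$$\sum_{i=1}^\kappa r_iE^{\kappa-i}(U_i+EU'_{i-1})=\Big(\sum_{h=0}^nc_hE^{(n-h)\ell}\Big)\sum_{i=1}^\ell E^{\ell-i}(U_i+EU'_{i-1})=0,$$
by the Cayley–Hamilton theorem.

*(c) Correction.* Now start (15) from the actual $\chi_0$. Replace $d_0$ by $d_0-(a_0^Td_{-1})f_0$, so that (16) holds for $i=-1$ and remains true for $i=0$. These two changes produce an arbitrarily small $\chi_{\kappa+1}$. We cancel it by modifying $\theta_1,\dots,\theta_\kappa$, keeping the $d_i$ fixed.

This is possible because the vectors $E^{\kappa+1-i}Ba_i$, $1\le i\le\kappa$, span $\mathbb R^n$. Indeed, their span is invariant under $E^\ell$, by periodicity and Cayley–Hamilton. For small $\epsilon$ it is then invariant under $A=(\epsilon\ell)^{-1}\log E^\ell$, hence under $E^{-1}$. So it contains every $Ba_i$, and thus the range of $B$. By controllability it equals $\mathbb R^n$.

The required modifications are linear in $(\chi_0,d_{-1})$. We take the latter so small that all the changes made in (c) to the $\theta_i$, $d_i$ and $\chi_i$ are at most $\epsilon$.

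Finally, define
$$v_i=(d_i-\chi_i)/\theta_i\quad(0\le i\le\kappa),\qquad v_i=b_i\quad(i>\kappa).$$
Then (14)–(16) hold, and
$$b_0^Tv_0=\frac{\pi_0}{\delta}>0,\qquad b_i^Tv_i=\frac{r_i+O(\epsilon)}{\theta_i}>0\quad(1\le i\le\kappa).$$
By (17), the constructed sequence is the unique continuation of the given variation. It vanishes at the index $\kappa+1$, which is reached within $\ell+\kappa+2\le k$ steps.

For small $\epsilon$ we have $|\theta_i|\ge\delta$, $|\chi_i|\le1$ and $|d_i|\le2^n(|f_i|+|g_i|)+1$ for $0\le i\le\kappa$. This gives a bound $R$ independent of $A$, $B$ and $\epsilon$. The claim is proved.

*Step 4: annihilating all variations.* Put $L=(n+1)k$ and $v_0=b_0$. Apply the claim on $n+1$ consecutive blocks of length $k$. On each block, annihilate a non-zero vector in the range of the product of the preceding $\mathcal M_i$, if there is one. Each block lowers the rank until it is zero. Hence
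$$\mathcal M_L\cdots\mathcal M_1=0. \tag{18}$$
Since $v_L=b_L=v_0$, the velocities extend $L$-periodically. They depend on $(A,B,\epsilon)$, but belong to the fixed compact set $\mathcal V$ of $L$-periodic sequences with $|v_i|\le R$ and $b_i^Tv_i\ge0$.

*Step 5: realization with a fixed degree.* Let $\mathcal T_N$ be the space of $\mathbb R^n$-valued $L$-periodic trigonometric polynomials of degree at most $N$. We show that there is $N$, independent of $A$ and $B$, with the following property. For small $\epsilon$ and every $v\in\mathcal V$ with all $b_i^Tv_i>0$, some $q\in\mathcal T_N$ produces a solution as in Step 2.

Fix $\bar v\in\mathcal V$. Near each integer $i$, define
$$X(s)=x_i+e^{-\lambda i}\big((s-i)\bar v_i-\beta(s-i)^2b_i\big).$$
The function $h_i(s)=\Gamma(x_{i-1},X(s))$ satisfies $h_i(i)=0$ and $h_i'(i)\ge0$. For large $\beta$,
$$h_i''(i)=e^{-2\lambda i}\big(2\bar v_i^T(I-Q)\bar v_i-4\beta|b_i|^2\big)<0 .$$
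So $h_i<0$ just to the left of $i$. Also $h_i<0$ at and just to the right of $i-1$. Joining the pieces inside the convex sets $\{\Gamma(x_{i-1},\cdot)<0\}$, we obtain a smooth curve with
$$X(s+L)=e^{-\lambda L}X(s),\qquad h_i<0\ \text{ on }[i-1,i).$$

This inequality is robust in the following sense. Let $x$ be sufficiently close to $X$ in $C^2$ on each interval $[i-1,i]$, $1\le i\le L$, with $x(i)=x_i$ and $b_i^Tx'(i^-)>0$. Then
$$\Gamma(x_{i-1},x(s))<0\qquad\text{on }[i-1,i). \tag{19}$$
This follows from strict concavity on a fixed left neighbourhood of $i$, and from compactness on the rest of the interval.

For $\epsilon|A|<\lambda$, the function
$$\xi(s)=-\epsilon\int_s^\infty e^{\epsilon A(s-r)}Bx_{\lfloor r\rfloor}\,dr$$
satisfies $\xi'=\epsilon(A\xi+Bx_{\lfloor s\rfloor})$ and $\xi(s+L)=e^{-\lambda L}\xi(s)$. Its piecewise $C^2$ norm on $[0,L]$ is $O(\epsilon)$.

Approximate the periodic function $e^{\lambda s}X(s)$ within $\eta$ in $C^2$ by a trigonometric polynomial. Add to it an element of $\mathcal T_L$ so that the sum $p$ gives a curve
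$$x(s)=\xi(s)+e^{-\lambda s}p(s)$$
with $x(i)=x_i$ and $x'(i^-)=e^{-\lambda i}v_i$ exactly. This Hermite interpolation is possible. Indeed, a non-zero scalar trigonometric polynomial of degree at most $L$ has at most $2L$ zeros per period, counted with multiplicity. The $2L$ conditions therefore have a kernel of dimension at most one in a space of dimension $2L+1$.

With a fixed right inverse of the interpolation map, the added term is $O(\eta+|v-\bar v|+\epsilon)$. Hence (19) holds if $\eta$ is small, $v$ lies in a neighbourhood of $\bar v$, and $\epsilon$ is small. Only the last bound depends on $(A,B)$. Covering $\mathcal V$ by finitely many such neighbourhoods gives a single degree $N$.

The curve $x$ solves (13) with
$$q^*=p'-\lambda p-\epsilon Ap\in\mathcal T_N .$$
By (19) and the scaling over each period, it transmits exactly at the integers.

*Step 6: the fast subsystem.* Identify $\mathbb R^m$ with $\mathcal T_N$. For a polynomial $\psi\in\mathcal T_N$, define
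$$F\psi=\psi'-\lambda\psi,\qquad J\psi=\psi(0).$$
These maps depend only on $n$, $P$ and $\sigma$. All eigenvalues of $F$ have real part $-\lambda$, so $\gamma=\lambda/2$. Since $Je^{Fs}\psi=e^{-\lambda s}\psi(s)$, the plant (5) becomes (13), with $q$ equal to $\epsilon$ times the initial fast state.

Take the velocities of Step 4 and the corresponding $q^*$. Start (13) with a transmission at time $s$ and value $x$, and let $(s^+,x^+)$ be the time and value at the $L$th next transmission. Define
$$\mathcal R_q(s,x)=(s^+-L,\ e^{\lambda L}x^+).$$
By transversality, this map is smooth in $(s,x,q)$ near $(0,x_0,q^*)$. Equation (13) and the triggering rule are invariant under $x(\cdot)\mapsto e^{\lambda L}x(\cdot+L)$. The iterates of $\mathcal R_q$ therefore describe the successive groups of $L$ transmissions.

The point $(0,x_0)$ is fixed by $\mathcal R_{q^*}$, and the derivative there is zero by (18). So $\mathcal R_{q^*}$ maps every sufficiently small closed ball $\mathcal O$ centred at this point into the concentric ball of half the radius. Then $\mathcal R_q(\mathcal O)\subset\mathcal O$ for all $q$ in a neighbourhood of $q^*$. Choose the ball and the neighbourhood so small that all $L$ transmission instants stay within $1/4$ of their nominal values.

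The pairs $(x(0),q)$ with $(0,x(0))$ in the interior of $\mathcal O$ and $q$ near $q^*$ form a non-empty open set of initial conditions of (5). Their solutions satisfy (6), and $e^{\lambda s}|w|$ is bounded along them. They are therefore locked, which proves item 1.

*Step 7: item 2.* For small $\epsilon$, the map $p\mapsto p'-\lambda p-\epsilon Ap$ is invertible on $\mathcal T_N$. Given any solution, let $p$ be the preimage of $q$, and put $\xi=x-e^{-\lambda s}p$. Then $\xi'=\epsilon(A\xi+B\hat x)$.

If $(A,B)$ is not controllable, there is a non-zero complex row vector $\upsilon$ with $\upsilon A=\nu\upsilon$ and $\upsilon B=0$. Thus $\upsilon\xi(s)=e^{\epsilon\nu s}\upsilon\xi(0)$. If $\epsilon|\nu|<\gamma$, a locked solution must satisfy $\upsilon(x(0)-p(0))=0$. This confines its initial condition to a proper linear subspace. $\square$
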